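\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cone}{cone}

\title{Compromise under Constraints: Successful Deliberation\\
and the Tangent Cone at the Status Quo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Elkind, Grossi, Shapiro and Talmon proved that, when every point of a Euclidean
space is a feasible proposal, compromises between two coalitions always lead to
a most-approved alternative to the status quo. We extend their theorem to
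constrained proposal sets, leaving the agents' ideal points unrestricted.
Among all proposal sets of affine dimension at least three, we characterize
those for which two-party compromises guarantee success. For every convex
proposal set of dimension at least two, we determine the least number of
parties that does. If the tangent cone at the status quo is polyhedral, this
number is one more than the number of its faces of dimension at least two.
Otherwise no finite number suffices.
\end{abstract}

\section{Introduction}

A community that wants to replace its current policy must first find a
replacement that many of its members can accept. \citet{EGST} model this search
as a process of coalition formation. Agents and proposals are points of a
metric space, and an agent approves the proposals that are closer to her than
the status quo $r$. In a \emph{compromise}, members of two coalitions gather
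behind a proposal they approve, provided that they outnumber each of the two.
Deliberation succeeds if it ends with a coalition that is as large as any
proposal allows.

The main result of \citet[Theorem~3]{EGST} is that compromises always succeed
when the set $X$ of proposals is all of $\R^d$. Actual proposals, however, face
constraints: expenditures are non-negative, quantities come in units, and an
amendment may be confined to a few issues. Elkind et al.\ note that their proof
works for $X=\mathbb Q^d$, and give a finite subset of $\R^3$ on which
compromises fail. They leave open exactly how rich a space has to be for a
given kind of transition to succeed.

\paragraph{Paper contribution}
Let $\ell^*(X)$ be the least $\ell\ge2$ such that compromises among at most
$\ell$ coalitions succeed for every population of agents in the ambient
Euclidean space and every initial coalition structure. Let $d$ be the affine
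dimension of $X$, and let $T$ be the \emph{tangent cone} of $X$ at $r$, which
records the directions from which proposals accumulate at $r$. We prove two
theorems, each of which extends that of Elkind et al.
\begin{enumerate}
\item \emph{Arbitrary proposal sets} (Theorem~\ref{thm:two}).
We have $\ell^*(X)=2$ if $r-x\in T$ for every $x\in X$ and no non-empty
relatively open part of $T$ lies in a proper subspace of the span of $X-r$.
For $d\ge3$ these two conditions are also necessary.
\item \emph{Convex proposal sets} (Theorem~\ref{thm:convex}).
If $X$ is convex and $d\ge2$, then
\[
\ell^*(X)=
\begin{cases}
1+\#\{\text{faces of $T$ of dimension at least }2\}&\text{if $T$ is polyhedral},\\
\infty&\text{otherwise.}
\end{cases}
\]
For $X=\R^d$ the only face is $T$ itself, and the formula gives $2$.
\end{enumerate}
Whenever these theorems guarantee success, $n$ agents can reach a successful
structure in at most $n-1$ transitions, which is optimal
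(Corollary~\ref{cor:time}). The corresponding bound of Elkind et al.\ for
$X=\R^d$ is $n^2+1$. Table~\ref{tab:results} lists some special cases.

\begin{table}[t]
\centering
\small
\begin{tabular}{lll}
Proposal set & $\ell^*(X)$ & \\ \hline
$\R^d$ or $\mathbb Q^d$ & $2$ & \citet{EGST}\\
Circular double cone with apex $r$, solid or hollow & $2$ & Th.~\ref{thm:two}\\
Any set in which $r$ is isolated & $\ge3$ & Th.~\ref{thm:two}\\
Ball with $r$ on its boundary & $3$ & Th.~\ref{thm:convex}\\
Box with $k\le d-2$ constraints tight at $r$ & $2^k+1$ & Ex.~\ref{ex:box}\\
Box or simplex with $r$ at a vertex & $2^d-d$ & Ex.~\ref{ex:box}\\
Solid one-sided circular cone with apex $r$ & $\infty$ & Th.~\ref{thm:convex}
\end{tabular}
\caption{The number of parties needed to guarantee success, for $d\ge 3$ and
unrestricted ideal points.}
\label{tab:results}
\end{table}

\paragraph{Structure of the paper}
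Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model}
presents the model. Section~\ref{sec:chains} develops the tools shared by both
theorems. Sections~\ref{sec:two} and~\ref{sec:multi} treat two-party and
multi-party compromises. Section~\ref{sec:beyond} transfers the formula to other
preferences, and Section~\ref{sec:concl} lists open problems.

\section{Related Work}\label{sec:related}

\paragraph{Deliberative coalition formation.}
The model, including multi-party compromises, is due to \citet{EGST}. In their
proof of the Euclidean theorem, either a largest coalition can recruit an agent,
or two other coalitions can merge, or only two coalitions remain. Our chains
(Section~\ref{sec:chains}) iterate the first alternative, and
Lemma~\ref{lem:suff} is their argument adapted to weaker hypotheses.
\citet{EGG} show that Euclidean compromises are hard to compute and that a
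deliberation can take $2^{\Omega(\sqrt n)}$ steps. They also prove that the
Hamming cube of dimension $d$ needs $2^{\Omega(d)}$ parties. Both papers bound
the number of parties for hypercubes, but neither does so for constrained
Euclidean proposal sets. \citet{BST} study how a mediator can generate
compromises, mainly by simulation.

\paragraph{Spatial voting.}
Studying a status quo through the directions in which groups of voters are
willing to leave it goes back at least to \citet{Plott}. For $X=\R^d$, the
resulting linear test for the existence of a commonly approved proposal is used
by \citet{EGG}; Lemma~\ref{lem:linear} is its constrained version. For the
standard facts on convex sets and polyhedra that we use, see
\citet{Rockafellar} and \citet{Ziegler}.

\section{Formal Model}\label{sec:model}

There is a set $X\subseteq\R^d$ of \emph{proposals}, containing the
\emph{status quo} $r=0$, and a finite non-empty population of \emph{agents}.
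Each agent is identified with her ideal point $v\in\R^d$. As in \citet{EGST},
ideal points may coincide and need not belong to $X$. Agent $v$ \emph{approves}
$x\in X$ if $\|v-x\|<\|v\|$, that is, if
\begin{equation}\label{eq:approve}
2\ip vx>\|x\|^2 .
\end{equation}
Only the projection of $v$ onto the span of $X$ matters here, so
\emph{we assume throughout that $X$ spans $\R^d$}, with $d\ge1$. Agents who
approve nothing never move, and we leave them out.

A \emph{coalition structure} partitions the agents into non-empty coalitions,
each of which supports a proposal approved by all its members. A set of agents,
or of ideal points, is \emph{compatible} if its members approve a common
proposal. Let $m^*$ be the largest size of a compatible set of agents. A
structure is \emph{successful} if it has a coalition of size $m^*$.

\begin{definition}[$\ell$-Compromise]
An \emph{$\ell$-compromise} selects at most $\ell$ coalitions and a proposal
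$x$. The members of these coalitions who approve $x$ form a new coalition
supporting $x$, and all other agents stay where they are. The new coalition
must be strictly larger than each selected coalition.
\end{definition}

The words `at most' follow \citet{EGG}. The $2$-compromises are the compromise
transitions of \citet{EGST}. As observed there, each transition increases the
non-increasing list of coalition sizes lexicographically. Hence every maximal
run of $\ell$-compromises ends, and it does so in an \emph{$\ell$-terminal}
structure, one that admits no $\ell$-compromise.

\begin{definition}[Number of Parties]
We write $\ell^*(X)$ for the least $\ell\ge2$ such that, for every population,
every $\ell$-terminal structure is successful. If there is no such $\ell$, then
$\ell^*(X)=\infty$.
\end{definition}

\begin{remark}\label{rem:compat}
An $\ell$-compromise is available if and only if some non-empty compatible set
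meets at most $\ell$ coalitions and is larger than each coalition it meets.
Thus terminality and success depend only on which sets are compatible.
\end{remark}

\subsection{The Tangent Cone}

A \emph{cone} is a set closed under multiplication by non-negative scalars; it
need not be convex. We write $\cone(S)$ for the set of non-negative linear
combinations of $S$. We say that $v$ is \emph{positive on} $u$ if $\ip vu>0$,
and use `negative' in the same way. By~\eqref{eq:approve}, an agent $v$ is
positive on every proposal she approves, and all such proposals have norm less
than $2\|v\|$. Conversely, if $v$ is positive on $x\in X$, then all large
multiples of $v$ approve $x$.

\begin{definition}[Tangent Cone]
The (Bouligand) \emph{tangent cone} $T$ of $X$ at $0$ is the set of all limits
$\lim_k\lambda_kx_k$, where $\lambda_k>0$, $x_k\in X$ and $x_k\to0$.
\end{definition}

The cone $T$ is closed. If $X$ is convex, then $T$ is the closure of $\cone(X)$,
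so it is convex and contains $X$. For a non-empty finite set $A$ of ideal
points, let
\[
K(A)=\{u\in T:\ip vu>0\text{ for all }v\in A\}.
\]

\begin{lemma}\label{lem:linear}
If $K(A)\neq\emptyset$, then $A$ is compatible. If $X\subseteq T$, then the
converse holds too, and $\ell^*(X)=\ell^*(T)$.
\end{lemma}
\begin{proof}
Let $u=\lim\lambda_kx_k\in K(A)$ with $x_k\to0$. For each $v\in A$ we have
$\lambda_k(2\ip v{x_k}-\|x_k\|^2)\to2\ip vu>0$, so all of $A$ approves $x_k$
for large $k$. If $X\subseteq T$, then a proposal approved by all of $A$ lies in
$K(A)$. Since $T$ is its own tangent cone, $X$ and $T$ then have the same
compatible sets, and Remark~\ref{rem:compat} applies.
\end{proof}

A single linear constraint can already defeat two-party compromises.

\begin{example}\label{ex:half}
Let $X=\{x\in\R^3:x_3\ge0\}$, and consider seven agents in three coalitions:
\begin{align*}
C_1&:\quad v_1=(1,0,0),\quad v_2=v_3=(0,1,0),\quad v_4=(-1,-1,1);\\
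C_2&:\quad v_5=(1,0,-1),\quad v_6=(0,-1,0);
\qquad\qquad C_3:\quad v_7=(0,1,-1).
\end{align*}
They support small multiples of $(1,1,3)$, $(2,-1,1)$ and $(2,2,1)$. The last
direction attracts five agents, so the structure is unsuccessful. The set
$C_1\cup C_3$ is incompatible as $v_1+v_4+v_7=0$, and $C_2\cup C_3$ is
incompatible as $v_6+v_7=(0,0,-1)$. Five compatible agents from $C_1\cup C_2$
would include $v_2$ or $v_3$, hence exclude $v_6$, and hence include $v_2$,
$v_4$ and $v_5$, whose sum is $0$. So the structure is $2$-terminal.
\end{example}

\section{Chains of Coalitions}\label{sec:chains}

Whether a transition is available depends both on geometry and on coalition
sizes. The next definition keeps only the geometry.

\begin{definition}[Chain]
A \emph{chain} of length $N$ is a sequence $A_1,\dots,A_N$ of non-empty finite
compatible sets such that $A_i\cup\{v\}$ is incompatible whenever $i<j$ and
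$v\in A_j$. It is \emph{linked} by a proposal $p$ if every $A_j$ has a member
who approves $p$.
\end{definition}

\begin{lemma}\label{lem:chain}
Let $\ell\ge2$, and suppose that every linked chain has length at most $\ell$.
Then $\ell^*(X)\le\ell$. Moreover, from any structure on $n$ agents a successful
structure can be reached by at most $n-1$ $\ell$-compromises, all of which,
except possibly the last, are $2$-compromises.
\end{lemma}
\begin{proof}
Suppose that the coalitions of a structure can be ordered to form a chain.
Those that contain approvers of a fixed most-approved proposal form a linked
chain, so there are at most $\ell$ of them. Hence either the structure is
successful, or one $\ell$-compromise makes it so.

The coalitions of an $\ell$-terminal structure, listed by non-increasing size,
do form a chain: if $C_i\cup\{v\}$ were compatible for some $v\in C_j$ with
$j>i$, there would be a $2$-compromise. This proves that $\ell^*(X)\le\ell$.

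For the second statement, start with all coalitions unmarked, and let $C$ be a
largest unmarked coalition. While $C\cup\{v\}$ is compatible for some agent $v$
of another unmarked coalition, let the two coalitions compromise on a proposal
approved by $C\cup\{v\}$, and call the new coalition $C$. It is still a largest
unmarked coalition. When no such $v$ remains, mark $C$ and repeat. In the end
we have $k$ coalitions, which form a chain in the order of marking. Building a
coalition of size $s$ took at most $s-1$ transitions, for a total of at most
$n-k$. If $k=1$ the structure is successful, and otherwise at most one more
transition is needed.
\end{proof}

For lower bounds we must turn chains back into terminal structures. We will
repeatedly use the following form of separation.
\begin{quote}
(S)\quad If $S$ is linearly independent and $u\notin\cone(S)$, then the vectors
that are positive on every member of $S$ and negative on $u$ form a non-empty
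open set.
\end{quote}
To obtain such a vector, separate $u$ from $\cone(S)$ and add a small multiple
of a vector that is positive on $S$.

\begin{lemma}\label{lem:fence}
Let $S$ be linearly independent, let $Z$ be a closed cone that meets $\cone(S)$
only in $0$, and let $p\ne0$. There is a non-empty finite set $B$ of vectors,
each positive on $S$ and not orthogonal to $p$, such that on no point of $Z$ are
all members of $B$ positive.
\end{lemma}
\begin{proof}
For each unit vector $u\in Z$, use (S) to choose a vector that is positive on
$S$, not orthogonal to $p$, and negative on $u$. It is negative on a
neighborhood of $u$ as well. By compactness, finitely many such neighborhoods
cover the unit vectors of $Z$. If $Z=\{0\}$, any one vector with the first two
properties will do.
\end{proof}

Let $\Delta(v)$ be the smallest closed cone containing all proposals approved
by $v$. Note that $\ip vu\ge0$ for all $u\in\Delta(v)$. The next lemma puts a
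large coalition in front of a chain. This coalition can gain by moving from $x$
to $p$, but only if every other coalition takes part.

\begin{lemma}\label{lem:realize}
Let $N\ge3$, let $A_2,\dots,A_N$ be a chain linked by $p$, and let
$U=A_2\cup\dots\cup A_N$. Suppose that $x\in X$ is linearly independent of $p$
and that
\begin{itemize}
\item[(a)] $x\notin\Delta(v)$ for every $v\in U$;
\item[(b)] $\Delta(v)\cap\cone(x,p)=\{0\}$ for every $v\in U$ who does not
approve $p$.
\end{itemize}
Then $\ell^*(X)\ge N$.
\end{lemma}
\begin{proof}
Let $Z_1=\bigcup_{v\in U}\Delta(v)$, a closed cone that misses $x$. Choose $a$
with $\ip ax=\delta>0$ and $\ip ap=-1$. If $\delta$ is small, the non-zero
points $u\in\cone(x,p)$ with $\ip au\ge0$ are so close in direction to $x$ that
they lie outside $Z_1$. By (b), the closed cone
\[
Z=\{u\in Z_1:\ip au\ge0\}\ \cup
\bigcup_{v\in U\text{ not approving }p}\Delta(v)
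\]
therefore meets $\cone(x,p)$ only in $0$. Let $A_1$ be the set given by
Lemma~\ref{lem:fence} for $S=\{x,p\}$ and $Z$. After scaling up $a$ and the
members of $A_1$, we may assume that $a$ approves $x$ and that all of $A_1$
approves both $x$ and $p$.

Let $C_N$ have one agent at each point of $A_N$. For $j=N-1,\dots,1$, let
$\mu_j=|C_{j+1}|+\dots+|C_N|$, and let $C_j$ have $\mu_j$ agents at each point
of $A_j$. Finally, add $g-1$ agents at $a$ to $C_1$, where $g$ is the number of
approvers of $p$ in $C_2\cup\dots\cup C_N$. Each $C_j$ is compatible, so this is
a coalition structure. It is unsuccessful, because $C_1$ is a largest coalition
and $p$ has at least $|C_1|-(g-1)+g$ approvers.

Let $W$ be a non-empty compatible set that is larger than each coalition it
meets. By Remark~\ref{rem:compat}, it suffices to show that $W$ meets all $N$
coalitions. Let $C_i$ be the first one that it meets. Then
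$|W\setminus C_i|>|C_i\setminus W|$. So $W$ contains an agent $v$ from a later
coalition, and $|C_i\setminus W|<\mu_i$. The latter inequality shows that $W$
has an agent at every point of $A_i$. Thus $A_i\cup\{v\}$ is compatible, which
forces $i=1$.

Let $q$ be a proposal approved by all of $W$. By the choice of $A_1$ we have
$q\notin Z$. As $q\in\Delta(v)\subseteq Z_1$, it follows that $\ip aq<0$. Hence
$|C_1\setminus W|\ge g-1$, and so $|W\setminus C_1|\ge g$. It also follows from
$q\notin Z$ that every agent in $W\setminus C_1$ approves $p$. So $W$ contains
all $g$ approvers of $p$ outside $C_1$, and each of $C_2,\dots,C_N$ has one of
them.
\end{proof}

\begin{remark}\label{rem:cone}
If $X$ is a cone, the hypotheses can be checked by signs alone. It suffices
that $A_2,\dots,A_N$ is a chain, that $x,p\in X$ are independent, that every
$v\in U$ is negative on $x$ and not orthogonal to $p$, and that each $A_j$ has a
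member who is positive on $p$. Indeed, after $p$ is scaled down, every $v\in U$
either approves $p$ or is negative on $\cone(x,p)\setminus\{0\}$.
\end{remark}

\section{Two-Party Compromises}\label{sec:two}

In this section $X$ is arbitrary. The two properties of $\R^d$ that make
compromises work turn out to be the following.

\begin{definition}[Reversible, Nowhere Flat]
The set $X$ is \emph{reversible} if $-x\in T$ for every $x\in X$. The cone $T$
is \emph{nowhere flat} if no non-empty relatively open subset of $T$ lies in a
hyperplane through $0$.
\end{definition}

Reversibility says that, for each feasible reform, there are arbitrarily small
feasible reforms in almost exactly the opposite direction.

\begin{lemma}\label{lem:suff}
If $X$ is reversible and $T$ is nowhere flat, then every chain has length at
most $2$.
\end{lemma}
\begin{proof}
As $T$ is a closed cone, $-X\subseteq T$ implies $-T\subseteq T$. Hence
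$T=-T\supseteq X$. Suppose that $A_1,A_2,A_3$ is a chain. By
Lemma~\ref{lem:linear}, $K(A_1)$ is a non-empty relatively open subset of $T$.
It remains so when we remove from it, one at a time, the hyperplanes $v^\perp$
with $v\in A_2\cup A_3$. Let $u$ be a remaining point. No $v\in A_2\cup A_3$ is
positive on $u$, since $A_1\cup\{v\}$ is incompatible. So they are all negative
on $u$, and $-u\in K(A_2\cup A_3)$. Thus $A_2\cup A_3$ is compatible, a
contradiction.
\end{proof}

\begin{lemma}\label{lem:nec}
If $d\ge3$ and $\ell^*(X)=2$, then $X$ is reversible and $T$ is nowhere flat.
\end{lemma}

The proof, given in Appendix~\ref{app:nec}, consists of four applications of
Lemma~\ref{lem:realize}. Lemmas~\ref{lem:chain}, \ref{lem:suff}
and~\ref{lem:nec} together give our first main result.

\begin{theorem}\label{thm:two}
Let $X$ be any set that contains the status quo $0$ and spans $\R^d$. If $X$ is
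reversible and its tangent cone is nowhere flat, then, for every population,
every maximal run of $2$-compromises is successful. For $d\ge3$ the converse
holds as well.
\end{theorem}

\begin{example}
The conditions hold for every set that is dense in a neighborhood of $0$. They
also hold for a circular double cone in dimension $d\ge 3$, however narrow, and
for its boundary. Thus almost all directions of change may be infeasible.

On the other hand, let $d\ge3$. If $0$ is isolated in $X$, then $T=\{0\}$. So
two-party compromises fail for some population on \emph{every} finite spanning
set, and on $\mathbb Z^d$. They also fail when $X$ consists of the vectors with
at most $s$ non-zero coordinates, where $1\le s<d$. This set is reversible, but
near a vector with exactly $s$ non-zero coordinates it lies in a hyperplane.
\end{example}

\section{Multi-Party Compromises}\label{sec:multi}

By Theorem~\ref{thm:two}, two parties suffice for a convex set of dimension at
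least three only when the status quo is an interior point. We now determine how
many are needed in general. Throughout this section $X$ is convex, so by
Lemma~\ref{lem:linear} we may assume that $X=T$. Let $L=T\cap(-T)$ be the
largest subspace in $T$; it lies in every face. If $T$ is polyhedral, let
$\varphi(T)$ be the number of its faces of dimension at least two, where $T$
counts as a face of itself.

For the upper bound, we push each member of a chain to a face of least possible
dimension and show that these faces cannot be reused.

\begin{lemma}\label{lem:upper}
If $T$ is polyhedral, then every linked chain has length at most
$1+\varphi(T)$.
\end{lemma}
\begin{proof}
Let $A_1,\dots,A_N$ be a chain linked by $p$, and put $K_j=K(A_j)$. By
Lemma~\ref{lem:linear} these sets are non-empty, and
\begin{equation}\label{eq:chain}
\ip vu\le0\qquad\text{whenever }i<j,\ u\in K_i,\ v\in A_j .
\end{equation}
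In particular, they are pairwise disjoint. Choose $w_j\in K_j$ so that the
smallest face $F_j$ of $T$ containing $w_j$ has the least possible dimension.
Note that $w_j\neq0$.

\emph{Step 1: $w_i\notin L$ for $i\le N-2$.}
Let $j>i$. For small $\varepsilon>0$ we have $w_i+\varepsilon w_j\in K_i$, so
\eqref{eq:chain} gives $\ip v{w_i}\le-\varepsilon\ip v{w_j}<0$ for all
$v\in A_j$. If $-w_i$ were in $T$, it would therefore lie in both $K_{N-1}$ and
$K_N$.

\emph{Step 2: $w_i\notin F_j$ for $i<j\le N-1$.}
Suppose that $w_i\in F_j$. The half-line $\{w_j-tw_i:t\ge0\}$ starts in the
relative interior of $F_j$ and stays in the span of $F_j$. By Step~1 we have
$-w_i\notin T$, so the half-line leaves $F_j$, and it does so at a point of a
proper face of $F_j$. By~\eqref{eq:chain} this point belongs to $K_j$, contrary
to the choice of $w_j$.

\emph{Step 3: for each $j\le N-1$, some face $G_j$ of dimension at least two
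contains $w_j$ and no $w_i$ with $i<j$.}
If $\dim F_j\ge2$, take $G_j=F_j$. Otherwise $F_j=T\cap\R w_j$ is a ray or a
line. The image of $T$ in $\R^d/\R w_j$ is then a pointed polyhedral cone. It is
generated by its extreme rays, which are the images of the two-dimensional faces
containing $F_j$. Suppose that each of these faces contains some $w_i$ with
$i<j$. By Step~2 these points have non-zero images, so their images generate the
image of $T$. Hence
\[
p=\beta w_j+\sum_{i<j}\alpha_iw_i
\qquad\text{for some }\beta\in\R\text{ and }\alpha_i\ge0 .
\]
Some member of $A_j$ is positive on $p$, so \eqref{eq:chain} gives $\beta>0$.
But then, again by~\eqref{eq:chain}, no member of $A_N$ is positive on $p$, a
contradiction.

For $i<j$ we have $w_i\in G_i\setminus G_j$. So $G_1,\dots,G_{N-1}$ are
distinct, and $N-1\le\varphi(T)$.
\end{proof}

For the lower bound we place one coalition on each face. Recall that a face $G$
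is \emph{exposed} if some vector is orthogonal to $G$ and negative on
$T\setminus G$. All faces of a polyhedral cone are exposed.

\begin{lemma}\label{lem:lower}
Let $N\ge3$, let $w_1,\dots,w_N\in T$ and let $\xi,\eta\in\R^d$. Suppose that
$\ip\xi{w_j}=1$ for all $j$, and that the numbers $t_j=\ip\eta{w_j}$ are strictly
increasing. Suppose also that, for $2\le j\le N-1$, some exposed face $G_j$
contains $w_j$ and no $w_i$ with $i<j$. Then $\ell^*(T)\ge N$.
\end{lemma}
\begin{proof}
Put $x=w_1$ and $p=w_N$; these vectors are independent. For $j\ge2$ let
$y_j=\eta-\frac12(t_{j-1}+t_j)\xi$. This vector is negative on
$w_1,\dots,w_{j-1}$ and positive on $w_j,\dots,w_N$. We construct
$A_N,\dots,A_2$ in this order, so that $y_j\in A_j$ and every member of $A_j$ is
positive on $w_j$, negative on $w_1,\dots,w_{j-1}$, and not orthogonal to $p$.

Let $A_N=\{y_N\}$. Given $A_{j+1},\dots,A_N$, let $Z$ be the union of the
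half-spaces $\{u:\ip vu\ge0\}$ over all their members $v$. Then $w_j\notin Z$.
Let $B$ be given by Lemma~\ref{lem:fence} for $S=\{w_j\}$, $Z$ and $p$. Let $h$
be orthogonal to $G_j$ and negative on $T\setminus G_j$, and put
\[
A_j=\{y_j\}\cup\{b+sh:b\in B\}.
\]
For all large $s$ this set has the required signs. If $u\in K(A_j)$, then
$\ip hu\le0$, so all members of $B$ are positive on $u$, and hence $u\notin Z$.
Thus $A_j\cup\{v\}$ is incompatible for every member $v$ of a later set. So
$A_2,\dots,A_N$ is a chain, and Remark~\ref{rem:cone} completes the proof.
\end{proof}

We can now prove our second main result.

\begin{theorem}\label{thm:convex}
Let $X$ be a convex set that contains the status quo $0$ and spans $\R^d$, where
$d\ge2$. If its tangent cone $T$ is polyhedral, then $\ell^*(X)=1+\varphi(T)$.
Otherwise $\ell^*(X)=\infty$.
\end{theorem}
\begin{proof}
Suppose that $T$ is polyhedral, and let $N=1+\varphi(T)\ge2$.
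Lemmas~\ref{lem:chain} and~\ref{lem:upper} give $\ell^*(X)\le N$. For the
reverse inequality we may assume that $N\ge3$. Let $\mathcal G$ be the set of
faces of dimension at least two.

Choose $\xi$ that is positive on some point of each $G\in\mathcal G$. If
$L\neq\{0\}$, any non-zero $\xi\in L$ will do. If $L=\{0\}$, some $\xi$ is
positive on all of $T\setminus\{0\}$. Next, choose $\eta$ so that
$\ip\eta\cdot$ is not a multiple of $\ip\xi\cdot$ on the span of any
$G\in\mathcal G$. This excludes only finitely many proper subspaces. For each
$G\in\mathcal G$, the set
\[
I_G=\{\ip\eta u: u\text{ is in the relative interior of }G,\ \ip\xi u=1\}
\]
is then a non-empty open interval. If $G'\subseteq G$, then $I_{G'}$ lies in the
closure of $I_G$, and hence in $I_G$.

Go through $\mathcal G$ in order of increasing dimension, and choose distinct
numbers $t_G\in I_G$ so that $t_G<t_{G'}$ whenever $G'\subsetneq G$. This is
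possible because the numbers $t_{G'}$ in question lie in the open interval
$I_G$. List the faces as $G_1,\dots,G_{N-1}$ in order of increasing $t_G$. Choose
$w_j$ in the relative interior of $G_j$ with $\ip\xi{w_j}=1$ and
$\ip\eta{w_j}=t_{G_j}$. If $i<j$, then $G_i\not\subseteq G_j$, and so
$w_i\notin G_j$. Finally, $I_T$ is open and contains every $t_G$, so there is a
$w_N\in T$ with $\ip\xi{w_N}=1$ and $\ip\eta{w_N}>t_{G_{N-1}}$.
Lemma~\ref{lem:lower} gives $\ell^*(X)\ge N$.

Now suppose that $T$ is not polyhedral. Write $T=L+T_0$, where
$T_0=T\cap L^\perp$ is a pointed closed convex cone. Let $\xi$ be positive on
$T_0\setminus\{0\}$. The set $P=\{u\in T_0:\ip\xi u=1\}$ is compact and convex,
and it is not a polytope, so it has infinitely many extreme points. By
Straszewicz's theorem, the exposed points of a closed convex set are dense among
its extreme points \citep[Theorem~18.6]{Rockafellar}. Hence, for any $N\ge3$, we
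can choose $N$ exposed points of $P$ and a vector $\eta$ taking distinct values
on them. List them as $w_1,\dots,w_N$ by increasing value. Each
$G_j=L+\cone(w_j)$ is an exposed face of $T$ that contains no other $w_i$.
Lemma~\ref{lem:lower} gives $\ell^*(X)\ge N$, and $N$ was arbitrary.
\end{proof}

\begin{example}\label{ex:box}
Let $X$ be a polyhedron of dimension $d\ge2$. Suppose that $k$ of its
constraints are tight at the status quo, and that their normals are linearly
independent. Then $T$ has $\binom ki$ faces of dimension $d-i$ for
$0\le i\le k$. So $\ell^*(X)$ equals $2^k+1$ if $k\le d-2$, equals $2^{d-1}$ if
$k=d-1$, and equals $2^d-d$ if $k=d$. In particular, three parties always
suffice in the space of Example~\ref{ex:half}.
\end{example}

\begin{corollary}\label{cor:time}
Suppose that $X$ is reversible with a nowhere flat tangent cone, or convex with
a polyhedral tangent cone. From any structure on $n$ agents, a successful
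structure can be reached by at most $n-1$ transitions. The last involves at most
$\ell^*(X)$ coalitions, and the others involve two. For $\ell^*(X)=2$ the bound
$n-1$ cannot be improved.
\end{corollary}
\begin{proof}
By Lemmas~\ref{lem:suff} and~\ref{lem:upper} and Theorem~\ref{thm:convex},
linked chains have length at most $\ell^*(X)$, so Lemma~\ref{lem:chain} applies.
A $2$-compromise reduces the number of coalitions by at most one, so $n$
identical agents who start as singletons need $n-1$ of them.
\end{proof}

The optimality claimed in the introduction is thus optimality for two-party
compromises. We do not claim that $n-1$ is tight when larger compromises may be
used at every step.

\section{Beyond Euclidean Preferences}\label{sec:beyond}

The lower bounds in Theorem~\ref{thm:convex} need ideal points outside $X$.
Indeed, projecting a point onto the closure of a convex set $X$ does not
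increase its distance to any member of $X$. So if all ideal points lie in $X$,
the compatible sets are the same as for $\R^d$, and two parties suffice. This
exemption disappears once agents may weigh the issues differently.

\begin{proposition}\label{prop:concave}
Let $X$ be as in Theorem~\ref{thm:convex}. Suppose that each agent has a concave
utility function on $\R^d$ that is differentiable at $0$, and approves the
proposals that give her more utility than $0$. Then the least number of parties
that guarantees success is again given by Theorem~\ref{thm:convex}. This remains
true if each utility must have the form $u\mapsto-\ip{u-x}{Q(u-x)}$, where the
ideal point $x\in X$ and the positive definite matrix $Q$ depend on the agent.
\end{proposition}
\begin{proof}
Let $v$ be the gradient of an agent's utility at $0$. By concavity, $v$ is
positive on every proposal she approves. Conversely, if $v$ is positive on a
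proposal, she approves all its small positive multiples. Replacing each agent by
a Euclidean agent at her gradient therefore preserves the compatible sets.

By Remark~\ref{rem:compat}, it remains to show that every Euclidean agent $v$
arises in this way. Let $x\in X$ be a proposal that $v$ approves, and let
\[
2Q=\frac{vv^{\top}}{\ip vx}+I-\frac{xx^{\top}}{\|x\|^2}.
\]
This matrix is positive definite, and the gradient at $0$ of the corresponding
utility is $2Qx=v$.
\end{proof}

For instance, let agents with such utilities divide a fixed budget among
projects. If the status quo funds at least three projects and leaves $k$
unfunded, then exactly $2^k+1$ parties are needed to guarantee success. The
formula also covers a space with no constraints at all.

\begin{proposition}
Let the proposals be all points of the unit sphere in $\R^{d+1}$, where $d\ge2$.
Let the agents lie on the sphere and use geodesic distance. Then exactly three
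parties are needed to guarantee success.
\end{proposition}
\begin{proof}
Agent $v$ prefers $x$ to the status quo $r$ if and only if $\ip v{x-r}>0$. The
vectors $x-r$ with $x\neq r$ take exactly the directions of the open half-space
$\{u:\ip ru<0\}$. So the compatible sets are those of Euclidean agents whose
proposal set is the closure of this half-space, and there the length of an
ideal point is irrelevant. The half-space has two faces, both of dimension at
least two.
\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

The success of two-party compromises in $\R^d$ rests on the possibility of
reversing every reform on a small scale. Convex constraints that bind at the
status quo remove this possibility, and the faces they create determine how many
coalitions may have to negotiate at once.

Several questions remain. The converse in Theorem~\ref{thm:two} fails in the
plane, where two parties suffice for every convex set, and we have not
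classified the non-convex planar sets. In higher dimensions we have no formula
for $\ell^*(X)$ when $X$ is non-convex and two parties do not suffice. Finally,
the populations built in Lemma~\ref{lem:realize} grow at least exponentially
with the number of coalitions, so small communities may need fewer parties than
Theorem~\ref{thm:convex} prescribes.

\appendix
\section{Proof of Lemma~\ref{lem:nec}}\label{app:nec}

Let $d\ge3$ and $\ell^*(X)=2$. We prove four claims. In each case we assume the
claim to be false and produce sets $A_2,A_3$ and proposals $x,p$ as in
Lemma~\ref{lem:realize}, which gives the contradiction $\ell^*(X)\ge3$.

\begin{claim}\label{cl:line}
The cone $T$ is not contained in a line.
\end{claim}
\begin{proof}
Suppose that it is. We first find a vector $w\ne0$ and points $b_\delta$,
$\delta>0$, such that each $b_\delta$ approves some proposal, and the directions
of the proposals approved by $b_\delta$ tend uniformly to that of $w$ as
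$\delta\to0$.

If $T\ne\{0\}$, take a non-zero $w\in T$ and let $b_\delta=\delta w$. This agent
approves some proposal by Lemma~\ref{lem:linear}. Every proposal she approves
has norm below $2\delta\|w\|$ and makes an acute angle with $w$. As
$T\subseteq\R w$, the only possible limit direction is that of $w$.

If $T=\{0\}$, then $0$ is isolated in $X$. Let $w$ be a point of least norm in
the closure of $X\setminus\{0\}$, and let $b_\delta=(1+\delta)w/2$. This agent
approves all proposals close enough to $w$. If she approves $q$, then
$(1+\delta)\ip wq>\|q\|^2\ge\|w\|\|q\|$, so the cosine of the angle between $q$
and $w$ exceeds $1/(1+\delta)$.

As $d\ge3$, there are $x,p\in X$ such that $x,w,p$ are independent. Choose $y$
and $z$ whose signs on $(x,w,p)$ are $(-,+,+)$ and $(-,-,+)$, respectively. Take
$b=b_\delta$ with $\delta$ so small that $\Delta(b)\setminus\{0\}$ misses
$\cone(x,p)$, and that $y$ is positive and $z$ is negative on it. Scale up $y$
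and $z$ until both approve $p$ and $\{b,y\}$ is compatible. The set $\{b,z\}$ is
incompatible, so Lemma~\ref{lem:realize} applies to $A_2=\{b,y\}$ and
$A_3=\{z\}$.
\end{proof}

\begin{claim}\label{cl:inside}
$X\subseteq T$.
\end{claim}
\begin{proof}
Suppose that $x\in X\setminus T$. By Claim~\ref{cl:line}, $T$ contains two
independent vectors, and neither is a positive multiple of $x$. We can name them
$u$ and $w$ so that $u$ is independent of $x$ and $w\notin\cone(x,u)$. Indeed, if
one of them is a negative multiple of $x$, we call it $w$. Otherwise both are
independent of $x$, and $w\in\cone(x,u)$ and $u\in\cone(x,w)$ cannot both hold.

By (S), some $z$ is positive on $x$ and $u$ and negative on $w$. Let $y$ be
positive on $u$ and $w$. Since $x\notin T$, the directions of all sufficiently
short non-zero proposals stay away from that of $x$. So, after scaling down $y$
and $z$, the point $x$ lies in none of $\Delta(y)$, $\Delta(z)$ and
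$\Delta(-z)$.

Let $A_2=\{-z,y\}$ and $A_3=\{z\}$. This is a chain, as $w\in K(A_2)$,
$u\in K(A_3)$, and $\{z,-z\}$ is incompatible. By the proof of
Lemma~\ref{lem:linear}, $y$ and $z$ approve common proposals with directions
arbitrarily close to that of $u$. Let $p$ be one that is independent of $x$. As
$-z$ is negative on both $x$ and $p$, condition (b) holds, and
Lemma~\ref{lem:realize} applies.
\end{proof}

By Claim~\ref{cl:inside} and Lemma~\ref{lem:linear}, $T$ spans $\R^d$ and
$\ell^*(T)=2$. In the remaining two claims we use $T$ as the proposal set.

\begin{claim}\label{cl:sym}
$T=-T$.
\end{claim}
\begin{proof}
Suppose that $x\in T$ and $-x\notin T$. Choose $w,p\in T$ so that $x,w,p$ are
independent. As $T$ is closed and misses $-x$, there is an $M>0$ such that
$\beta\le M\alpha$ whenever $\alpha,\beta\ge0$ and $\alpha w-\beta x\in T$.
Choose $z$ with
\[
\ip zx=-1,\qquad \ip zw=-(M+1),\qquad \ip zp=1 .
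\]
Then $z$ is negative on every non-zero point of $T\cap\cone(w,-x)$. So the closed
cone $Z=\{u\in T:\ip zu\ge0\}$ meets $\cone(w,-x)$ only in $0$. Let $B$ be given
by Lemma~\ref{lem:fence} for $S=\{w,-x\}$, $Z$ and $p$, and let $y$ have signs
$(-,+,+)$ on $(x,w,p)$. Put $A_2=B\cup\{y\}$ and $A_3=\{z\}$. Then
$w\in K(A_2)$ and $p\in K(A_3)$, while $A_2\cup\{z\}$ is incompatible by the
choice of $B$. So Remark~\ref{rem:cone} applies.
\end{proof}

\begin{claim}\label{cl:flat}
The cone $T$ is nowhere flat.
\end{claim}
\begin{proof}
Suppose that $x\in T$ and $z$ are non-zero, and that all points of $T$ near $x$
lie in $z^\perp$. The set $T\setminus z^\perp$ is non-empty and relatively open
in $T$. We may assume that it contains two independent vectors. Otherwise it
lies in a line, and we choose $x$ and $z$ afresh: let $x$ be one of its points,
extend $x$ to an independent triple in $T$, and let $z$ be orthogonal to $x$ but
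not to the other two vectors.

By Claim~\ref{cl:sym}, there are thus independent $p,w\in T$ with
$\ip zp>0>\ip zw$. The same claim lets us replace $x$ by $-x$, so we may assume
that $x\notin\cone(p,w)$. By (S), some $y$ is positive on $p$ and $w$ and
negative on $x$. Scale $p$ down until $y$ and $z$ approve it. Then
$A_2=\{-z,y\}$, $A_3=\{z\}$ is a chain linked by $p$. The vectors $x$ and $p$ are
independent, as $\ip zx=0\neq\ip zp$.

Neither $z$ nor $-z$ approves a proposal whose direction is close to that of
$x$, and $y$ is negative on $x$. This gives condition (a). Moreover, $-z$ is
negative on every point of $\cone(x,p)$ outside the ray of $x$, which together
with (a) gives (b). So Lemma~\ref{lem:realize} applies.
\end{proof}

Claims~\ref{cl:inside} and~\ref{cl:sym} show that $X$ is reversible, and
Claim~\ref{cl:flat} completes the proof of Lemma~\ref{lem:nec}. \qed

\end{document}
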